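\documentclass[runningheads,a4paper]{llncs}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\CDP}{\textup{\textsf{CDP}}}
\newcommand{\Geo}{\mathrm{Geo}}
\newcommand{\Sk}{\mathrm{Sk}}
\newcommand{\Gs}{\mathrm{Gs}}
\newcommand{\View}{\mathrm{View}}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Ntn}{Notation}
\newtheorem{Ctn}{Construction}

\title{Computational Differential Privacy\\ from a Two-User Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle
\pagestyle{plain}

\begin{abstract}
Valovich and Ald\`a showed that a key-homomorphic weak pseudo-random function lets $n$ users reveal a sum of sensitivity $S$ to an untrusted analyst with one message each, under computational $(\epsilon,\delta)$-differential privacy and with error $O(S/\epsilon\cdot\log(1/\delta))$. We give a short, self-contained proof. It looks at only two users: the one whose record changes and one who adds noise. The change is moved from the first to the second, whose noise absorbs it. There is no hybrid argument over the users, no composition theorem and no privacy analysis of the total noise, and the loss in the reduction is independent of $n$. The same noise can absorb a Learning with Errors (LWE) error term, so the lattice-based instantiation follows from ordinary LWE. The hardness of LWE with Skellam errors is then no longer needed; an appendix proves it separately, without lossy codes.
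\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS} limits what a published statistic reveals about any single record. A trusted curator can release a sum of sensitivity $S$ with error $O(S/\epsilon)$ by adding noise to it. To approach this accuracy without a curator, Shi et al.\ \cite{Shi} proposed \textit{Private Stream Aggregation} (PSA). Each user perturbs her value and encrypts it, and the keys are correlated so that the analyst can decrypt the total. Since encryption is involved, the appropriate guarantee is \textit{computational} differential privacy (\CDP) \cite{MPRV,CSS}. The main theorem of Valovich and Ald\`a \cite[Theorem 1]{VA} obtains this guarantee in the standard model from a key-homomorphic weak pseudo-random function (PRF). The purpose of this work is to simplify its proof.\par\smallskip

\noindent\textbf{Related Work.} The proof in \cite{VA} starts from the security of the PSA scheme of Valovich \cite{Val}. It derives a composition theorem from a game with a biased coin and a sampler for the noise conditioned on its sum. It then analyses Skellam noise through Bessel function inequalities, and uses lossy codes for the instantiation from the Learning with Errors (LWE) problem. Later work gives a simple PSA scheme from key-homomorphic PRFs \cite{EK} and a sharper analysis of Skellam noise \cite{AKL}.

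The shortest earlier route that we know is the argument of Balle et al.\ \cite{BBGN}, which is written for the shuffle model but carries over to PSA. It has three parts.
\begin{enumerate}
\item Any two inputs with the same sum are indistinguishable. This is shown by a chain of up to $n-1$ ``basic steps'', each involving two users.
\item The noisy sum is differentially private. This uses the infinite divisibility of the geometric distribution, following \cite{GX}.
\item The analyst's view is simulated from the noisy sum, and a further lemma carries privacy from the simulation to the protocol.
\end{enumerate}
Ghazi et al.\ \cite{GPV} likewise establish privacy under all sum-preserving changes, and combine it with noise in the style of \cite{Shi}.\par\smallskip

\noindent\textbf{Contributions.} First, we show that a single basic step suffices. Suppose that the record of user $j$ grows by $v$ and that an uncompromised user $k$ adds geometric noise $z$. If we also replace $z$ by $z-v$, then $v$ has merely moved from the plaintext of $k$ to that of $j$. The pseudo-randomness of one pad hides this move, and the replacement changes probabilities by a factor of at most $e^\epsilon$. This is the whole privacy proof. It loses a factor $2$ in the PRF advantage, where the route of \cite{Val,VA} loses a factor linear in $n$.

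The ingredients are not ours. The encryption is that of \cite{Shi,Val}, letting a few random users add geometric noise \cite{GRS} is due to \cite{Shi}, and Lemma \ref{transfer} is the basic step of \cite{BBGN} for pseudo-random pads. What we add is the direct passage from these to \CDP. We also clip the data, which makes the accuracy claim valid for every plaintext range that the theorem admits.

Second, the argument extends to lattices in a few lines. With LWE pads the analyst sees the sum of the error terms, which is commonly handled through variants of LWE with hints \cite{ACORN,TAPAS}. In our proof only the error of user $j$ matters, and the noise of user $k$ absorbs it together with $v$.

The general composition theorem and the Skellam mechanism of \cite{VA} are of independent interest; we neither use nor reprove them. In particular, our lattice-based protocol uses separate noise terms for encryption and for privacy.\par\smallskip

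\noindent\textbf{Other Related Work.} Key-homomorphic PRFs go back to Naor et al.\ \cite{NPR}. Li et al.\ \cite{LMSS} use differential privacy to hide the error of a lattice ciphertext in approximate homomorphic encryption, an idea akin to that of Section \ref{lwe}. Appendix \ref{skellam} follows the method of Bai et al.\ \cite{Bai}, which compares error distributions multiplicatively and was applied to binomial errors in \cite{ADPS}. A footnote in \cite{VA} mentions this method for Skellam errors but does not carry it out.

\section{Preliminaries}

\begin{Ntn}
We write $[n]=\{1,\ldots,n\}$, and logarithms are natural. The security parameter is $\kappa$. The number $n$ of users, the number $\lambda$ of time-steps and the bit lengths of all parameters are polynomial in $\kappa$. As in \textup{\cite{VA}}, groups are finite and abelian, with efficient operations. We write them additively.
\end{Ntn}

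\subsection{Problem statement}

User $i\in[n]$ holds a row $d_i\in\mathcal{D}^\lambda$, one entry per time-step, where $\mathcal{D}=\{w,\ldots,w'\}\subset\Z$. In every time-step the analyst wants the sum $f_{\mathcal{D}}$ of the $n$ current entries. This query has sensitivity $S(f_{\mathcal{D}})=w'-w$. Keys are distributed once, in a setup that does not depend on the data. After that, users only send messages to the analyst.

All parties follow the protocol. A set $U\subseteq[n]$ of at least $\gamma n$ users is uncompromised, where $\gamma\in(0,1]$ is a public constant. As in \cite{VA}, this set is fixed in advance and is unknown to the mechanism. For a database $D=(d_1,\ldots,d_n)$, the random variable $\View(D)$ consists of the public parameters, the analyst's key, all messages, and the keys, data and coins of the users outside $U$.

\subsection{Definitions}

\subsubsection{Differential Privacy.}

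Fix $S>0$. Two databases are \textit{adjacent} if they differ only in the row of one user in $U$, and the difference has $\ell_1$-norm at most $S$. For $\lambda=1$ and $S=S(f_{\mathcal{D}})$ this is the usual notion. The choice $S=\lambda S(f_{\mathcal{D}})$ protects a user's entire time-series.

\begin{Def}[Computational Differential Privacy \cite{MPRV,CSS}]
A mechanism preserves $(\epsilon,\delta)$-\CDP{} if for every efficient distinguisher $\mathcal{T}$ there is a negligible function $\mathsf{neg}$ such that all adjacent $D_0,D_1$ satisfy
\begin{equation}\label{cdp}
\Pr[\mathcal{T}(\View(D_0))=1]\leq e^\epsilon\Pr[\mathcal{T}(\View(D_1))=1]+\delta+\mathsf{neg}(\kappa).
\end{equation}
\end{Def}

Since the definition ranges over all databases, a reduction receives them as advice. Efficient adversaries are therefore polynomial-size circuits.

\begin{Def}[Accuracy]
A mechanism is $(\alpha,\beta)$-accurate if, for every database and every time-step, its answer is within $\alpha$ of the true sum with probability at least $1-\beta$.
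\end{Def}

As in \cite{VA}, an asymptotic error bound refers to $\alpha$ for constant $\beta$ and $\gamma$.

\subsubsection{Weak PRF.}

Consider efficiently computable functions $\F_s:M\to G'$ with keys $s$ in a group $\mathcal{K}$, where $M$ and $\mathcal{K}$ can be sampled efficiently. For $T\in M^\lambda$, the vector $\F_s(T)$ is obtained by applying $\F_s$ to each entry.

\begin{Def}[Key-homomorphic weak PRF]
The family is key-homomorphic if $\F_{s+s'}=\F_s+\F_{s'}$ for all $s,s'$. It is a weak PRF if, for uniform $s$, its values on polynomially many uniform inputs are computationally indistinguishable from those of a random function $M\to G'$.
\end{Def}

We use pseudo-randomness only in the form
\begin{equation}\label{prf}
(T,\F_s(T))\approx_c(T,u)\qquad\text{for uniform }T\in M^\lambda,\ s\in\mathcal{K},\ u\in(G')^\lambda.
\end{equation}
For $\lambda>1$ we take $|M|$ superpolynomial, so that the entries of $T$ are distinct except with negligible probability. Given $\mathcal{T}$, let $\nu$ be the best advantage against \eqref{prf} of a circuit large enough to run the setup, encrypt given plaintexts and evaluate $\mathcal{T}$. Thus $\nu$ is negligible.

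\section{Main Result}

The statement to be proved is the following.

\begin{Thm}[Valovich and Ald\`a \cite{VA}]\label{main}
Let $\epsilon>0$ and $0<\delta<1$. Let $m,n\in\mathbb{N}$ and $\mathcal{D}=\{w,\ldots,w'\}$ for integers $-m<w<w'<m$. Suppose we are given groups $G'\subseteq G$, a key-homomorphic weak PRF with values in $G'$, and an injective homomorphism $\varphi:\{-mn,\ldots,mn\}\to G$ that can be computed and inverted efficiently. Then the sum query $f_{\mathcal{D}}$ has an efficient $(\epsilon,\delta)$-\CDP{} mechanism with one message per user and error $O(S(f_{\mathcal{D}})/\epsilon\cdot\log(1/\delta))$.
\end{Thm}

Section \ref{generic} contains the complete proof. It treats a time-series of any polynomial length with one PRF key per user, as this takes no additional work. Section \ref{lwe} adapts the proof to the randomised weak PRF given by LWE.

\section{From Two Users to \CDP}\label{generic}

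\subsection{The Mechanism}

For $a>0$, let $\Geo(a)$ be the distribution on $\Z$ whose mass at $z$ is proportional to $e^{-a|z|}$. We need two facts about it.

\begin{Lem}[Geometric noise]\label{shift}
Let $z\leftarrow\Geo(a)^\lambda$. For all $v\in\Z^\lambda$ and $g:\Z^\lambda\to[0,1]$,
\[\E[g(z-v)]\leq e^{a\|v\|_1}\,\E[g(z)].\]
Moreover, each entry of $z$ has expected absolute value at most $1/a$.
\end{Lem}
\begin{proof}
By the triangle inequality, $\Pr[z=y+v]\leq e^{a\|v\|_1}\Pr[z=y]$. Multiply by $g(y)$ and sum over $y$. The expected absolute value is $2e^{-a}/(1-e^{-2a})=1/\sinh a\leq 1/a$.
\qed\end{proof}

Being a homomorphism, $\varphi$ satisfies $\varphi(x)=x\cdot\varphi(1)$. This formula extends it to an efficiently computable homomorphism on all of $\Z$, which we apply to vectors entry by entry. For now we assume $\varphi(1)\in G'$, so that pads and encoded plaintexts lie in the same group. The other case is settled in the proof of Theorem \ref{main}. Fix $\beta\in(0,1)$ and put
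\[a=\frac{\epsilon}{S},\quad p=\min\Big\{1,\frac{\log(1/\delta)}{\gamma n}\Big\},\quad \alpha=\frac{S\log(1/\delta)}{\beta\gamma\epsilon},\quad r=\max\{0,m-\lceil\alpha/n\rceil\}.\]

\begin{Ctn}\label{mech}\upshape The mechanism has three phases.
\begin{description}
\item[Setup.] Publish a uniform $T\in M^\lambda$. Choose $s_0,\ldots,s_n\in\mathcal{K}$ uniformly subject to $\sum_{i=0}^n s_i=0$. The analyst receives $s_0$ and user $i$ receives $s_i$.
\item[Encryption.] User $i$ privately draws one bit $b_i$ with $\Pr[b_i=1]=p$ and, independently, $z_i\leftarrow\Geo(a)^\lambda$. She obtains $\bar d_i$ by clipping the entries of $d_i$ to $[-r,r]$. In each time-step she sends the corresponding entry of
\[c_i=\F_{s_i}(T)+\varphi(x_i),\qquad x_i=\bar d_i+b_iz_i.\]
\item[Decryption.] The analyst computes the current entry of
\[\F_{s_0}(T)+\sum_{i=1}^nc_i=\varphi\Big(\sum_{i=1}^nx_i\Big)\]
and outputs its preimage in $\{-mn,\ldots,mn\}$, or $0$ if there is none.
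\end{description}
\end{Ctn}

All steps are efficient.\footnote{For rational parameters the noise can be sampled exactly in expected polynomial time \cite{CKS}. Rounding $a$ down and $p$ up to rationals, each within a factor $2$, preserves the privacy proof and costs a factor $4$ in $\alpha$.} Clipping only serves to leave room for the noise. It has no effect if $m$ is large enough.

\subsection{Privacy of the Mechanism}

The next lemma is the only place where pseudo-randomness is used.

\begin{Lem}[Transfer between two users]\label{transfer}
Let $j\neq k$ be users. Let $x,x'\in(\Z^\lambda)^n$ be fixed plaintexts that agree outside $\{j,k\}$ and satisfy $x_j+x_k=x'_j+x'_k$. Given $T$ and all keys other than $s_j,s_k$, the advantage of $\mathcal{T}$ in distinguishing the encryptions of $x$ from those of $x'$ is at most $2\nu$.
\end{Lem}
\begin{proof}
Let $I=\{0,\ldots,n\}\setminus\{j,k\}$. Given a challenge $(T,u)$, choose $(s_i)_{i\in I}$ uniformly and encrypt as usual, except that users $j$ and $k$ use the pads
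\begin{equation}\label{pads}
u\qquad\text{and}\qquad -u-\sum_{i\in I}\F_{s_i}(T).
\end{equation}
If $u=\F_{s_j}(T)$ for a uniform $s_j$, this is the real experiment: the real keys other than $s_k$ are independent and uniform, and the second pad is $\F_{s_k}(T)$ by key-homomorphism. If $u$ is uniform, the outcome has the same distribution for $x$ and $x'$, because encrypting $x$ with $u$ gives the same messages as encrypting $x'$ with $u+\varphi(x_j-x'_j)$. Applying \eqref{prf} once for $x$ and once for $x'$ proves the claim.
\qed\end{proof}

\begin{Thm}[Privacy]\label{privacy}
Construction \ref{mech} satisfies \eqref{cdp} with $\mathsf{neg}=2\nu$.
\end{Thm}
\begin{proof}
Let $D_0,D_1$ differ in the row of $j\in U$, and let $v$ be the change in $\bar d_j$ from $D_0$ to $D_1$. Clipping does not increase distances, so $\|v\|_1\leq S$.

The probability that $b_i=0$ for all $i\in U$ is at most $(1-p)^{\gamma n}\leq\delta$. Fix any other outcome of the bits, and let $k$ be the first user in $U$ with $b_k=1$. Fix also the users' remaining coins, except those producing $z_k$. For $h=0,1$, let $P_h(z)$ be the probability, over the setup, that $\mathcal{T}$ accepts when the database is $D_h$ and $z_k=z$.

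Passing from $(D_0,z)$ to $(D_1,z-v)$ adds $v$ to $x_j$ and subtracts $v$ from $x_k$. The data and coins of the compromised users stay the same. If $k=j$, the view is unchanged, and otherwise Lemma \ref{transfer} applies. Hence, by Lemma \ref{shift},
\begin{equation}\label{core}
\E[P_0(z_k)]\ \leq\ \E[P_1(z_k-v)]+2\nu\ \leq\ e^{a\|v\|_1}\,\E[P_1(z_k)]+2\nu.
\end{equation}
Here $a\|v\|_1\leq\epsilon$. Averaging over the fixed values and adding $\delta$ for the excluded outcomes gives \eqref{cdp}.
\qed\end{proof}

\subsection{Combining Privacy and Accuracy}

\begin{Thm}[Accuracy]\label{accuracy}
Construction \ref{mech} is $(2\alpha,\beta)$-accurate.
\end{Thm}
\begin{proof}
The answer and the true sum both lie in $[-mn,mn]$, so we may assume $\alpha\leq mn$, and then $r=m-\lceil\alpha/n\rceil$. Let $Y$ be the total noise in a given time-step. Lemma \ref{shift} gives $\E|Y|\leq np/a\leq\beta\alpha$. By Markov's inequality, $|Y|\leq\alpha$ with probability at least $1-\beta$. In that case the plaintext sum has absolute value at most $nr+\alpha\leq mn$ and is decrypted correctly. Clipping moves each entry by at most $m-1-r<\alpha/n$, so the total error is at most $2\alpha$.
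\qed\end{proof}

\begin{proof}[of Theorem \ref{main}]
Take $\lambda=1$ and $S=S(f_{\mathcal{D}})$. If $\varphi(1)\in G'$, the claim follows from Theorems \ref{privacy} and \ref{accuracy}. Otherwise, run Construction \ref{mech} with $G=G'=\Z_{2mn+1}$, with reduction modulo $2mn+1$ as $\varphi$, and with $\mathcal{K}=G^\lambda$ and the pads $\F_s(T)=s$. These pads are additive in the key and satisfy \eqref{prf} with $\nu=0$, which is all that the two proofs use.
\qed\end{proof}

\begin{Rem}\upshape
The second case is included only to cover the literal statement, which does not restrict the key length. The scheme in \cite{VA} also needs the pads to mask the image of $\varphi$: for $G=G'\times\Z_{2mn+1}$ and $\varphi(x)=(0,x)$ its messages would expose the plaintexts. The benefit of the PRF is that the key length does not grow with $\lambda$, and Theorems \ref{privacy} and \ref{accuracy} retain it.
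\end{Rem}

\begin{Rem}\upshape
The logarithmic dependence on $\beta$ in \cite[Theorem 11]{VA} holds here too. For $Z\leftarrow\Geo(a)$ and $y=e^{-a/2}$ we have $\E[e^{aZ/2}]=(1+y)^2/(1+y+y^2)\leq 4/3$. Hence $\Pr[|Y|>\alpha]\leq 2(1+p/3)^ne^{-a\alpha/2}$, and the construction and its proofs also work with
\[\alpha=\frac{2S}{\epsilon}\Big(\frac{\log(1/\delta)}{3\gamma}+\log\frac{2}{\beta}\Big).\]
\end{Rem}

\section{A Mechanism for \CDP{} based on Ordinary DLWE}\label{lwe}

\subsection{The LWE Problem}

Let $A\in\Z_q^{\lambda\times\kappa}$ and $s\in\Z_q^\kappa$ be uniform, and let $e\leftarrow\chi^\lambda$ for a distribution $\chi$ on $\Z$. The problem $\mathrm{LWE}(\kappa,\lambda,q,\chi)$ asks for $s$ given $(A,As+e)$. Its decisional version $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ asks to distinguish this pair from a uniform one. Let $\Gs(\mu)$ be the centred normal distribution of variance $\mu$, rounded to the nearest integer. We recall Regev's theorem in its usual average-case form.

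\begin{Thm}[Regev \cite{Reg}]\label{regev}
Let $\lambda$ and the prime $q$ be polynomial in $\kappa$, and let $4\kappa<2\pi\mu<q^2$. Suppose that an efficient algorithm solves $\mathrm{LWE}(\kappa,\lambda,q,\Gs(\mu))$ with non-negligible probability, or its decisional version with non-negligible advantage. Then an efficient quantum algorithm approximates $\mathrm{GapSVP}$ and $\mathrm{SIVP}$ on all $\kappa$-dimensional lattices to within $\tilde O(\kappa q/\sqrt{\mu})$.
\end{Thm}

\subsection{Absorbing the LWE Error}

Let $\chi$ be efficiently samplable and supported on $[-B,B]$. Keep $p$ and $\alpha$ from Construction \ref{mech}, and choose
\[L=\Big\lceil\max\Big\{\frac{(2+\epsilon)\lambda B}{S},\frac{nB}{\alpha}\Big\}\Big\rceil,\qquad a=\frac{\epsilon}{2LS},\qquad q>2L(mn+3\alpha).\]

\begin{Ctn}\label{lwemech}\upshape
The setup publishes a uniform $A\in\Z_q^{\lambda\times\kappa}$ and distributes keys $s_0,\ldots,s_n\in\Z_q^\kappa$, uniform subject to having sum $0$. User $i$ draws $b_i$ and $z_i\leftarrow\Geo(a)^\lambda$ as before, and also $e_i\leftarrow\chi^\lambda$. She sends the entries of
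\[c_i=As_i+e_i+Ld_i+b_iz_i \bmod q,\]
one per time-step. The analyst lifts the entries of $As_0+\sum_{i=1}^n c_i$ to $(-q/2,q/2]$ and divides them by $L$.
\end{Ctn}

\begin{Thm}[DLWE gives \CDP]\label{lwecdp}
If $\mathrm{DLWE}(\kappa,\lambda,q,\chi)$ is hard, then Construction \ref{lwemech} preserves $(\epsilon,\delta)$-\CDP{} and is $(3\alpha,\beta)$-accurate.
\end{Thm}
\begin{proof}
In each time-step the LWE errors contribute at most $nB\leq L\alpha$. By Markov's inequality, the geometric noise contributes at most $2L\alpha$ with probability at least $1-\beta$. Then there is no wrap-around modulo $q$, and the error after division is at most $3\alpha$.

For privacy, let $\nu$ now denote the advantage against DLWE. Fix the bits and choose $j,k$ as for Theorem \ref{privacy}, again at a cost of $\delta$. The change $v$ in $Ld_j$ satisfies $a\|v\|_1\leq\epsilon/2$, so Lemma \ref{shift} settles the case $k=j$. Let $k\neq j$, and fix the users' coins except those producing $z_k$ and $e_j$. Let $R_h$ be the acceptance probability on $D_h$. Let $Q_h$ be the same probability in the thought experiment where user $k$ uses $z_k-e_j$ in place of $z_k$. Applying Lemma \ref{shift} for each value of $e_j$, in both directions, gives
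\[e^{-\eta}R_h\leq Q_h\leq e^{\eta}R_h,\qquad\text{where }\eta=a\lambda B\leq\min\{\epsilon/4,1/2\}.\]
Count the fixed errors $e_i$, $i\neq j$, as part of the plaintexts. In the thought experiment the pads of $j$ and $k$ are then $u=As_j+e_j$ and $As_k-e_j=-u-\sum_{i\in I}As_i$, which is the form \eqref{pads}. As $(A,u)$ is pseudo-random, the proofs of Lemma \ref{transfer} and of \eqref{core} apply and give $Q_0\leq e^{\epsilon/2}Q_1+2\nu$. Therefore
\[R_0\leq e^{\epsilon/2+2\eta}R_1+2e^\eta\nu\leq e^\epsilon R_1+4\nu,\]
and averaging gives \eqref{cdp}.
\qed\end{proof}

For example, let $\chi$ be $\Gs(\kappa)$ conditioned on $[-\kappa,\kappa]$, which is negligibly far from $\Gs(\kappa)$. If $m$ and $S$ are polynomial and $\epsilon,\delta,\beta$ are constant, then $q$ can be a prime of polynomial size. By Theorem \ref{regev}, privacy then rests on worst-case lattice problems with polynomial approximation factors.

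\section{Conclusions}

Differential privacy compares databases that differ in one record, so its proof does not need the full security of an aggregation scheme. It is enough to hide a transfer between the owner of that record and one user who adds noise. This yields the theorem of Valovich and Ald\`a from one reduction and one shift of a geometric variable. Shifting the same variable by an LWE error yields the lattice-based version.

\appendix

\section{Hardness of LWE with Skellam Errors}\label{skellam}

Nothing above depends on this appendix. It gives a short proof of the hardness result behind the original instantiation. Let $\Sk(\mu)$ be the distribution of the difference of two independent Poisson variables of mean $\mu/2$.

\begin{Thm}[LWE with Skellam errors]
Let $\lambda\geq\kappa$ and the prime $q$ be polynomial in $\kappa$, and let $\lambda^2\leq\mu<q^2/(2\pi)$. If an efficient algorithm solves $\mathrm{LWE}(\kappa,\lambda,q,\Sk(\mu))$ with non-negligible probability, then the conclusion of Theorem \ref{regev} holds.
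\end{Thm}

Theorem 12 of \cite{VA} assumes $\mu=(\rho q)^2/4\geq\lambda^2\kappa\cdot\omega(\log^2\kappa)$ and a modulus that is sufficiently large compared with the noise. It reaches the approximation factor $\tilde O(\lambda\kappa/\rho)$, while the factor here is $\tilde O(\kappa/\rho)$.

\begin{proof}
We show that the same algorithm succeeds for errors from $\Gs(\mu)$. Let $X\leftarrow\Sk(\mu)$ have mass function $\psi$. For complex $\zeta$ we have $\E[e^{\zeta X}]=e^{\mu(\cosh\zeta-1)}$. For real $t$ and $x\in\Z$, Fourier inversion gives
\[\psi(x)e^{tx}=\frac{1}{2\pi}\int_{-\pi}^{\pi}e^{\mu(\cosh(t+i\theta)-1)}e^{-ix\theta}\,d\theta\leq e^{\mu(\cosh t-1)}\,\psi(0).\]
The inequality follows by taking absolute values, since
\[\operatorname{Re}\cosh(t+i\theta)-1=\cosh t\cos\theta-1\leq(\cosh t-1)+(\cos\theta-1).\]
By \cite[9.7.1]{AS}, $\psi(0)=e^{-\mu}I_0(\mu)=(2\pi\mu)^{-1/2}(1+O(1/\mu))$, where $I_0$ is the modified Bessel function. Also $\cosh t-1\leq t^2/2+t^4$ for $|t|\leq1$. For $|x|\leq\mu^{5/8}$, the choice $t=x/\mu$ thus yields
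\[\psi(x)\leq(2\pi\mu)^{-1/2}\exp\Big(-\frac{x^2}{2\mu}+O(\mu^{-1/2})\Big).\]
By Jensen's inequality, the mass of $\Gs(\mu)$ at $x$ is
\[\psi'(x)=(2\pi\mu)^{-1/2}\int_{-1/2}^{1/2}e^{-(x+y)^2/(2\mu)}\,dy\geq(2\pi\mu)^{-1/2}\exp\Big(-\frac{x^2+1/12}{2\mu}\Big).\]
Since $\sqrt\mu\geq\lambda$, we obtain $\psi(x)\leq e^{C/\lambda}\psi'(x)$ for $|x|\leq\mu^{5/8}$ and an absolute constant $C$. Markov's inequality for $e^{tX}$ with $t=\mu^{-3/8}$, together with symmetry, gives $\Pr[|X|>\mu^{5/8}]\leq 2e^{1-\mu^{1/4}/2}$.

Let $g(y)$ be the success probability of the algorithm when the error vector is $y\in\Z^\lambda$. Multiplying the pointwise bound over the $\lambda$ entries, we get
\[\E_{y\leftarrow\Sk(\mu)^\lambda}[g(y)]\leq e^C\,\E_{y\leftarrow\Gs(\mu)^\lambda}[g(y)]+2\lambda e^{1-\mu^{1/4}/2}.\]
The last term is negligible because $\mu\geq\kappa^2$. Hence the success probability for Gaussian errors is non-negligible, and Theorem \ref{regev} applies.
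\qed\end{proof}

\end{document}
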